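# Minimum Sum of Distances Estimator: The Cost of Time Invariance

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine when a time-invariant system can be estimated from measurements of which a constant fraction is arbitrarily corrupted. For a random $m\times n$ matrix, the $\ell^1$ estimator achieves this with $m=2n$. For observability matrices of systems with $n$ states and $p$ outputs, we show that it is achievable if and only if $p+\log(m/n)$ is at least of order $\log m$. The negative half holds for every system and every reweighting of the measurements. For identifying $n$ impulse response coefficients with $r$ inputs, the condition is that $rm/n$ be at least of order $\log m$. The same thresholds bind every estimator with bounded noise gain, whatever its computational cost. As an application, no Toeplitz matrix allows compressed sensing by $\ell^1$-minimization at linear sparsity.**

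## I. INTRODUCTION

Suppose that $x_0\in\mathbb R^n$ is to be recovered from $m$ measurements

$$y=Ax_0+z+e, \tag{1}$$

where $z$ is small and $e$ has a limited number of nonzero entries, of arbitrary position and size. The minimum sum of distances (MSoD) estimator is

$$\hat x=\arg\min_x\|y-Ax\|_1 . \tag{2}$$

Its breakdown point $T^*(A)$ is the least number of corrupted measurements that can make the error unbounded. Sharon, Wright and Ma [1] showed that this number does not depend on the noise, and gave an algorithm to compute it. Their interest was in the structured matrices of state estimation, and they asked whether reweighting the rows can improve the estimator.

For a random matrix with $m=2n$, the breakdown point is a constant fraction of $m$ [2], [3], [4]. A dynamical system, however, does not let us choose $A$ freely. If a system $(F,C)$ with $n$ states and $p$ outputs is observed for $d$ steps, then $m=pd$ and

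$$A=\begin{pmatrix}C\\ CF\\ \vdots\\ CF^{d-1}\end{pmatrix}. \tag{3}$$

If we instead identify the impulse response of a system driven by inputs $u_1,\dots,u_r$, then $A$ consists of $r$ Toeplitz blocks:

$$(Ax)(t)=\sum_{j=1}^r\sum_{l=0}^{n_j-1}u_j(t-l)\,x_{j,l},\qquad 0\le t<m,\quad \sum_j n_j=n. \tag{4}$$

Can any choice of dynamics, sensors or inputs make these matrices as robust as random ones? We show that the answer is governed by the numbers

$$\gamma_1=\min\Big\{1,\frac{p+\log(m/n)}{\log m}\Big\},\qquad \gamma_2=\min\Big\{1,\frac{rm}{n\log m}\Big\}.$$

Let $W$ range over the nonnegative diagonal matrices. For (3) with $m\ge2n$, and for (4) with $m\ge12n$, we prove respectively

$$\frac{c\,\gamma_1}{\log(2/\gamma_1)}\le\max_{F,C,W}\frac{T^*(WA)}{m}\le K\gamma_1^{1/5}, \tag{5}$$

$$\frac{c\,\gamma_2}{\log(2/\gamma_2)}\le\max_{u_j,\,n_j}\frac{T^*(A)}{m}\le K\gamma_2^{1/10}, \tag{6}$$

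where $c,K>0$ are absolute constants. So the best breakdown fraction stays away from zero exactly when the corresponding $\gamma$ does. In particular, each of the following is necessary and sufficient for a constant fraction:

- with $m=O(n)$ measurements, at least of order $\log n$ sensors;
- with a bounded number of sensors, $m\ge n^{1+\Omega(1)}$ measurements;
- in single-input identification, at least of order $n\log n$ measurements.

Earlier work on the breakdown of (2) and on resilient state estimation mainly gives conditions to be checked on a given matrix or system [1], [5], [6], [7], or assumes that the corrupted positions are random [8]. Gaussian Toeplitz regressors are studied in [9]. In compressed sensing, random convolutions match Gaussian matrices up to logarithmic factors [10], and some such factors are known to be necessary for randomly sampled Hadamard matrices [11].

The closest results come from harmonic analysis. They correspond to (3) with one output, no weights, and eigenvalues that are distinct $d$-th roots of unity. A set of frequencies on which the $L^1$ and $L^2$ norms are comparable cannot contain large additive cubes, and so must be polynomially sparse [12], [13]. Conversely, such sets exist with size $d^{1-\epsilon}$ [14]. For suitable sets of proportional size, the two norms agree up to $\sqrt{\log d\log\log d}$ [15] (see also [16]).

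We take the use of cubes from that literature. The new work in the upper bounds is to extract many modulated copies of one vector from an arbitrary weighted system, and from an arbitrary nearly shift-invariant subspace. The lower bounds rest on a vector-valued selection theorem, for which we give a short proof. To our knowledge, the logarithmic threshold on the number of sensors, its validity for all dynamics and weights, and the Toeplitz threshold are new.

## II. PRELIMINARIES

We assume $n\le m$ and $m\ge2$. The letters $c$ and $K$ denote positive absolute constants that may change from line to line. For a set $S$ of rows, $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. Products of vectors are entrywise, and $|\cdot|$ denotes the Euclidean norm of a single output or Fourier coefficient. We write $V$ for the complex column span of the matrix under discussion.

By [1, Lemma 2.1], $T^*(A)$ is the least size of a set $S$ such that

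$$\|(Ax)_S\|_1\ge\|(Ax)_{S^c}\|_1\quad\text{for some }x\ne0. \tag{7}$$

*Definition 2.1:* Let $Z$ be the cyclic shift, $(Zv)(t)=v(t-1)$ for $t\in\mathbb Z_m$. The *shift defect* of $A$ is $\dim(V+ZV)-\dim V$.

This is a basis-free form of displacement rank [17]. The matrix (4) has shift defect at most $r+1$, because outside row $0$ the shift of a column is the next column of its block, unless it is the last one.

*Definition 2.2:* $A$ is *$\mu$-spread* if it is injective and $\|Ax\|_1^2\ge\mu m\|Ax\|_2^2$ for all $x\in\mathbb R^n$.

The following standard observation turns this property into robustness and stability.

*Lemma 2.1:* If $A$ is $\mu$-spread, then $T^*(A)>\mu m/16$. Whenever $\|e\|_0\le\mu m/16$,

$$\|A(\hat x-x_0)\|_2\le4\mu^{-1/2}\|z\|_2 .$$

*Proof:* If $v=Ax$ and $|S|\le\mu m/16$, then $\|v_S\|_1\le\sqrt{|S|}\,\|v\|_2\le\|v\|_1/4$, so (7) fails. Now take $v=A(\hat x-x_0)$ and let $S$ be the support of $e$. Then

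$$0\ge\|z+e-v\|_1-\|z+e\|_1\ge\|v_{S^c}\|_1-\|v_S\|_1-2\|z\|_1 .$$

Hence $\sqrt{\mu m}\,\|v\|_2\le\|v\|_1\le4\sqrt m\,\|z\|_2$. ∎

We will also use the usual volume bound: in a normed space of real dimension $D$, any subset of the unit ball has an $\epsilon$-net of size at most $(1+2/\epsilon)^D$.

## III. PROOF OF THE UPPER BOUNDS

*Definition 3.1:* $A$ is *$(\alpha,\kappa)$-compressible* in $\ell^q$ if there are $x\in\mathbb R^n\setminus\{0\}$ and a set $S$ with $|S|\le\alpha m$ such that $\|(Ax)_{S^c}\|_q\le\kappa\|Ax\|_q$.

Our first main result is the following.

**Theorem 3.1:** Let $q\in\{1,2\}$.

(a) For every matrix (3) and every nonnegative diagonal $W$, the matrix $WA$ is $(K\gamma_1^{1/5},K\gamma_1^{c})$-compressible in $\ell^q$.

(b) Every real $m\times n$ matrix of shift defect at most $r+1$, where $r\ge1$, is $(K\gamma_2^{1/10},K\gamma_2^{c})$-compressible in $\ell^q$.

Two observations come before the proof. First, $(\alpha,1/2)$-compressibility in $\ell^1$ implies (7). So the theorem gives the upper bounds in (5) and (6) when $\gamma$ is small, and they are trivial otherwise. Second, the theorem itself is trivial if the matrix is not injective, or if $\gamma$ exceeds an absolute constant. We exclude both cases.

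We first show that a subspace which nearly contains many modulations of one vector is compressible. We then find these modulations in each of the two settings.

### A. Modulations force compressibility

Give each row a time $t\in\{0,\dots,d-1\}$, with $m/d$ rows for each time. For $b\in\mathbb Z_M$, let $\chi_b$ be the vector with entry $\exp(2\pi\mathrm ibt/M)$ in the rows of time $t$. Put $\tau=13/15$, and note that $\tau<2^{-0.206}$.

*Lemma 3.2:* There are absolute constants $k_0,K_0$ and $\rho<1$ with the following property. Let $k\ge k_0$ and $M\ge d$ be integers, and let $g\in\mathbb C^m$ satisfy $\|g\|_q=1$. Suppose that $\chi_bg$ is within $\ell^q$ distance $2^{-k}$ of $V$ for all $b$ in a set $B\subseteq\mathbb Z_M$ of density $\beta$, where

$$K_0\,2^k\log(2/\beta)\le\log d. \tag{8}$$

Then the matrix is $(2\tau^k,8\rho^k)$-compressible in $\ell^q$.

*Proof:* The function $X(\phi)=|1+\exp(\mathrm i\phi)|$ has mean $4/\pi<1.274$. Fix a real trigonometric polynomial $Y\ge X$ with mean at most $1.274$. Let $D$ be its degree and $\Lambda$ the sum of the moduli of its coefficients.

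*Step 1: a cube in $B$.* Following Szemerédi's cube lemma [18], we choose $h_1,\dots,h_k$ in turn, and set $B_0=B$ and $B_l=B_{l-1}\cap(B_{l-1}-h_l)$. We require

$$\operatorname{dist}\Big(\sum_l a_lh_l/M,\ \mathbb Z\Big)\ge\Lambda^k/d\quad\text{for all nonzero }a\in\{-D,\dots,D\}^k. \tag{9}$$

Each $a$ whose last nonzero entry is $a_l$ forbids at most $2\Lambda^kM/d+D$ values of $h_l$. So the forbidden values have density at most $K^k/d$. By (8), with $K_0$ large,

$$K^k/d\le d^{-1/2}\le(\beta/2)^{2^k}.$$

Let $\beta_l$ be the density of $B_l$, and suppose that $\beta_{l-1}/2\ge(\beta/2)^{2^{l-1}}$. The average over $h$ of the density of $B_{l-1}\cap(B_{l-1}-h)$ is $\beta_{l-1}^2$. The forbidden values contribute at most $\beta_{l-1}^2/2$ to this average. Hence some allowed $h_l$ gives $\beta_l/2\ge(\beta_{l-1}/2)^2$, which continues the induction. Take $b\in B_k$. Then $b+\sum_{l\in I}h_l\in B$ for every $I\subseteq\{1,\dots,k\}$.

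*Step 2: a product that is rarely large.* For phases $\phi_1,\dots,\phi_k$, define

$$P=\prod_{l=1}^k\big(1+\exp(\mathrm i\phi_l)\chi_{h_l}\big),\qquad u=\chi_b\,g\,P .$$

Expanding the product into $2^k$ terms shows that $u$ is within distance $1$ of $V$.

Bound each factor of $|P|$ by $Y$, expand, and average over $t$. By (9) and the formula for a geometric sum, the nonconstant terms contribute at most $1$ in total. So the average of $|P|$ is at most $2(1.274)^k$, whatever the phases. Let $S$ be the set of rows where $|P|>1.47^k$. Since $1.274/1.47=\tau$, we have $|S|\le2\tau^km$.

*Step 3: the choice of phases.* Let the phases be independent and uniform. In each row, $|P|$ is then a product of $k$ independent copies of $X$. Therefore $\mathbb E\|u\|_q^q=(\mathbb EX^q)^k\ge(4/\pi)^{qk}$, and for $0<\sigma<1$,

$$\mathbb E\|u_{S^c}\|_q^q\le\big(1.47^\sigma\,\mathbb EX^{q-\sigma}\big)^k .$$

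The ratio $\mathbb E[X^q\log X]/\mathbb EX^q$ increases with $q$. At $q=1$ it equals

$$\int_0^{\pi/2}\cos\theta\,\log(2\cos\theta)\,d\theta=2\log2-1>\log1.47 .$$

Thus $1.47^\sigma\mathbb EX^{q-\sigma}$ has negative derivative at $\sigma=0$. For a small absolute $\sigma$ it is at most $\rho^q\,\mathbb EX^q$, where $\pi/4\le\rho<1$. It follows that

$$\mathbb E\big[\|u_{S^c}\|_q^q+1\big]\le2\rho^{qk}\,\mathbb E\|u\|_q^q .$$

Some choice of phases therefore gives $\|u_{S^c}\|_q+1\le2\rho^k\|u\|_q$.

Take $v\in V$ with $\|v-u\|_q\le1$. Then $\|v_{S^c}\|_q\le2\rho^k\|u\|_q$, and $\|v\|_q\ge\|u\|_q/2$ for $k\ge k_0$. The real or the imaginary part of $v$ has at least half its norm, and is the required vector. ∎

### B. Observability matrices

Each eigenvalue of $F$ supplies a modulated vector, but many eigenvalues may share nearly the same frequency. The next lemma will show that a large cluster also supplies the frequencies around it.

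*Lemma 3.3:* Let $(F,C)$ be an observable complex system with $N\ge p$ states and $p$ outputs. Suppose that all eigenvalues of $F$ are within $\delta/2$ of $1$, where $\delta>0$. Then there is $x$ with $|Cx|\ge1/2$ and

$$|CF^tx-Cx|\le(1+\delta)^t\,2^{-N/p}\quad\text{for all }t\ge0 .$$

*Proof:* The matrix $G=(F-I)/\delta$ has spectral radius at most $1/2$. By observability, $\|x\|_*^2=\sum_{l\ge0}|CG^lx|^2$ defines a Hilbert norm. It satisfies

$$\|x\|_*^2=|Cx|^2+\|Gx\|_*^2 .$$

Since $C$ has rank at most $p$, at most $p$ singular values of $G$ in this norm differ from $1$. Their product is $|\det G|\le2^{-N}$. Hence some $x$ has $\|x\|_*=1$ and $\|Gx\|_*\le2^{-N/p}$. Then $|Cx|^2\ge3/4$, and $|CG^lx|\le2^{-N/p}$ for all $l\ge1$. Expanding $F^t=(I+\delta G)^t$ finishes the proof. ∎

*Proof of Theorem 3.1(a):* Let $k$ be the largest integer with $K_1k2^k\gamma_1\le1$, where $K_1$ is a large constant fixed at the end. We may assume $k\ge k_0$. Since $\log p\le\gamma_1\log m\le\frac12\log m$,

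$$\log d\ge\tfrac12K_1k2^k\big(p+\log(m/n)\big). \tag{10}$$

In particular $\tau^kd\ge1$. As $\tau^k\le K\gamma_1^{1/5}$ and $\rho^k\le K\gamma_1^c$, it suffices to show that $WA$ is $(2\tau^k,8\rho^k)$-compressible. Below, $K$ does not depend on $K_1$.

Compressibility is preserved under limits of matrices. We may therefore assume that the weights $w_{t,i}$ are positive and that $F$ has distinct nonzero eigenvalues $\lambda_j$. An eigenvector $x_j$ gives the nonzero vector $v_j\in V$ with entries $w_{t,i}\lambda_j^t(Cx_j)_i$.

*Step 1: a common growth rate.* For a sensor $i$ and a real $\sigma$, consider the probability distribution on times that is proportional to $(w_{t,i}\exp(\sigma t))^q$. Call $\sigma$ *wide* if, for some $i$, its variance is at least $(\rho\tau)^{2k}d^2/4$.

Suppose that some $\log|\lambda_j|$ is not wide. By Chebyshev's inequality, each sensor's distribution has mass at most $\rho^{2k}$ outside a set of at most $2\tau^kd$ times. The real or imaginary part of $v_j$ then proves compressibility. So assume that every $\log|\lambda_j|$ is wide.

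For each sensor, the mean of the distribution lies in $[0,d]$, and its derivative in $\sigma$ is $q$ times the variance. Changing $\sigma$ by at most $1/d$ multiplies every probability, and hence the variance, by at least $\exp(-2)$. Across an interval $[l/d,(l+1)/d)$ that contains a wide point, some sensor's mean therefore rises by at least $c(\rho\tau)^{2k}d$. There are at most $pK^k$ such intervals.

Put $M=2^{k+6}d$. Some interval $[\sigma,\sigma+1/M]$ contains $n_1\ge n/(pK^k)$ of the numbers $\log|\lambda_j|$. Replace $F$ by $\exp(-\sigma)F$ and $w_{t,i}$ by $\exp(\sigma t)w_{t,i}$. Then rescale the rows of $C$ against the weights so that $\sum_tw_{t,i}^q=1$ for each $i$. The matrix $WA$ is unchanged, and $n_1$ eigenvalues now have the form

$$\lambda_j=\exp(2\pi\mathrm ib_j/M+\theta_j),\qquad b_j\in\mathbb Z_M,\quad|\theta_j|\le4/M .$$

*Step 2: many frequencies.* For $u\in\mathbb C^p$, let $g_u$ have entries $w_{t,i}u_i$, so that $\|g_u\|_q=\|u\|_q$. Call $b\in\mathbb Z_M$ *good* if $\chi_bg_u$ is within $2^{-k-1}$ of $V$ for some $u$ with $\|u\|_q=1$. Each $b_j$ is good, because $|\exp(\theta_jt)-1|\le8d/M$.

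For an arc $I\subseteq\mathbb Z_M$, let $N(I)$ count the indices $j$ with $b_j\in I$. Put $\Theta=p(k+p+3)$. We claim that

$$N(I)\ge\Theta|I|\quad\Longrightarrow\quad\text{every }b\in I\text{ is good}. \tag{11}$$

Restrict $\exp(-2\pi\mathrm ib/M)F$ to the span of these $N(I)$ eigenvectors. Its eigenvalues are within $8|I|/M$ of $1$. Apply Lemma 3.3 with $\delta=16|I|/M$. For $t<d$, the error there is at most

$$2^{|I|}\,2^{-\Theta|I|/p}\le2^{-k-2}/p .$$

With $u=Cx$ we obtain $\|WAx-\chi_bg_u\|_q\le2^{-k-2}$ and $\|u\|_q\ge1/2$. This proves (11).

If some point is not good, split the good points into maximal arcs $I$. Applying (11) to $I$ together with one neighboring point gives $N(I)<2\Theta|I|$. Summing over the arcs, we find that in all cases there are at least $\min\{M,n_1/(2\Theta)\}$ good points.

*Step 3: a common vector.* Split the unit sphere of $(\mathbb C^p,\ell^q)$ into at most $K^{kp}$ sets of diameter at most $2^{-k-1}$. Assign each good point to the set containing its vector $u$. Let $B$ be the largest class, and let $g=g_u$ for one of its members. Then $\chi_bg$ is within $2^{-k}$ of $V$ for all $b\in B$. The density of $B$ satisfies

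$$\log(2/\beta)\le Kk\big(p+\log(m/n)\big).$$

For $K_1$ large, (10) implies (8), and Lemma 3.2 applies. ∎

### C. Matrices of small shift defect

Here there need be no eigenvectors. We use windowed Fourier transforms of a random vector of $V$ in their place.

*Proof of Theorem 3.1(b):* Take $d=M=m$. Since $\gamma_2$ is small, $n\ge12r$. Put $L=\lfloor n/(12r)\rfloor$ and

$$V'=\{v: Z^jv\in V\text{ for }0\le j<3L\}.$$

The subspace $V\cap Z^{-1}V$ has codimension at most $2r$ in $V$. So each successive condition removes at most $2r$ dimensions, and $\dim V'\ge n/2$. Let $v$ be a standard complex Gaussian vector in $V'$. With $*$ denoting convolution on $\mathbb Z_m$, define the seminorm

$$\mathcal N(h)=\Big(\sum_{b\in\mathbb Z_m}\mathbb E\|h*(\bar\chi_bv)\|_q^q\Big)^{1/q}.$$

It is invariant under shifts and modulations of $h$. Hence $\mathcal N(\psi h)\le\|\psi\|_{\mathcal F}\,\mathcal N(h)$, where $\|\psi\|_{\mathcal F}$ is the sum of the moduli of the coefficients of $\psi$ in the basis $(\chi_b)$.

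*Step 1: a smooth window.* This is the change-of-window argument of time-frequency analysis [19]. Let $a$ be the indicator of $[0,L)$, and set

$$h=a*a*a,\qquad h'=(I-Z)h=(I-Z^L)(a*a).$$

Both are supported in $[0,3L)$. By Parseval's identity $\|a*a\|_{\mathcal F}=L$, so $\|h'\|_{\mathcal F}\le2L$. On $[0,3L)$ we have $\sum_{j=-2}^2Z^{jL}h=L^2$. Thus $h'=L^{-2}\sum_{j=-2}^2h'\,Z^{jL}h$, and

$$\mathcal N(h')\le(10/L)\,\mathcal N(h). \tag{12}$$

*Step 2: many frequencies.* Let $g_b=h*(\bar\chi_bv)$. Then $\chi_bg_b=(\chi_bh)*v$ lies in $V$. Each entry $g_b(t)$ is a circular complex Gaussian of variance at most $\|h\|_2^2$. The average of these variances over $t$ and $b$ is $\|h\|_2^2\dim V'/m$. Put $E_b=\mathbb E\|g_b\|_q^q$. Since $x^{q/2}\ge x$ on $[0,1]$,

$$\frac1m\sum_bE_b\ge\frac n{2m}\max_bE_b>0 .$$

Call $b$ *good* if $\mathbb E\|(I-Z)g_b\|_q^q<(20/L)^qE_b$. By (12), the good points carry at least half of $\sum_bE_b$. So they have density at least $n/(4m)$. For each good $b$, select and normalize a realization of $g_b$ so that

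$$\chi_bg_b\in V,\qquad\|g_b\|_q=1,\qquad\|(I-Z)g_b\|_q\le20/L .$$

*Step 3: a common vector.* Let $k$ be the largest integer with $K_1k4^k\gamma_2\le1$, and put $\epsilon=2^{-k}$. Again we may assume $k\ge k_0$.

Cut the time axis into intervals of length $J=\lceil\epsilon L/60\rceil$, the last possibly shorter. Replacing $g_b$ on each interval by its first value changes it by at most $(J-1)20/L\le\epsilon/3$ in $\ell^q$. The resulting step functions have norm at most $2$ and lie in a space of dimension at most $61m/(\epsilon L)$.

By the volume bound, the good points split into at most $\exp(Kk2^km/L)$ classes, in each of which the $g_b$ are within $\epsilon$ of one another. Let $B$ be the largest class and $g$ one of its vectors. Then

$$\log(2/\beta)\le Kk2^k\,rm/n .$$

For $K_1$ large, (8) holds and Lemma 3.2 applies. Finally, $\tau^k\le K\gamma_2^{1/10}$ and $\rho^k\le K\gamma_2^c$. ∎

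## IV. CONSTRUCTING ROBUST SYSTEMS

Our second main result, together with Lemma 2.1, gives the lower bounds in (5) and (6). No weights are needed.

**Theorem 4.1:** Put $\mu(\gamma)=c\gamma/\log(2/\gamma)$.

(a) If $m=pd\ge2n$, there is a real system with $n$ states, $p$ outputs and orthogonal $F$ whose matrix (3) is $\mu(\gamma_1)$-spread.

(b) If $m\ge12n$ and $1\le r\le n$, there is a matrix (4) that is $\mu(\gamma_2)$-spread.

We confine each Fourier coefficient of the output to a random subspace. This will spread the output over time. A fixed matrix then spreads it over the sensors.

Write $\mathbb E_t$ for the average over $t\in\mathbb Z_d$, and put $\omega=\exp(2\pi\mathrm i/d)$. For $f:\mathbb Z_d\to\mathbb R^s$, let $\hat f(\xi)=\mathbb E_tf(t)\omega^{-\xi t}$. Let $\Omega$ be the set of integers with $0<\xi<d/2$. Call a nonzero $y\in\mathbb C^s$ *close* to a subspace $U$ if $\operatorname{dist}(y,U)\le2^{-20}|y|$.

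*Proposition 4.2:* Let $U_\xi$, $\xi\in\Omega$, be independent random subspaces of $\mathbb C^s$. Suppose that each fixed nonzero vector is close to each $U_\xi$ with probability at most $\exp(-\ell)$, where $\ell>0$. Put

$$N=d(d+1)25^s,\qquad H=\lceil\log(8N)/\ell\rceil,$$

$$\mathcal X=\{f:\mathbb Z_d\to\mathbb R^s\ :\ \hat f(\xi)\in U_\xi\text{ for all }\xi\in\Omega\}.$$

With probability at least $6/7$, every $f\in\mathcal X$ satisfies

$$\mathbb E_t|f|^2\le KH\log(2H)\,(\mathbb E_t|f|)^2. \tag{13}$$

The proof approximates $f$ by functions with short descriptions. Obtaining such approximations by multiplicative updates is a known idea [20], [21]. What matters here is that the squared errors are summable along a single run.

*Lemma 4.3:* Assume $\Omega\neq\emptyset$. There are sets $\mathcal A_j$ of functions $\mathbb Z_d\to\mathbb R^s$, with $\mathcal A_0=\{0\}$ and $|\mathcal A_j|\le N^j$, that have the following property. If $\mathbb E_t|f|=1$ and $R=\mathbb E_t|f|^2$, then there are $f_j\in\mathcal A_j$ whose errors $\epsilon_j=\max_{\xi\in\Omega}|\hat f(\xi)-\hat f_j(\xi)|$ satisfy

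$$\sum_{j=0}^{d-1}\epsilon_j^2\le30\log(2R).$$

*Proof:* Use the inner product $\langle f,g\rangle=\mathbb E_tf(t)^Tg(t)$, and put $\Psi(g)=\log\mathbb E_t\cosh|g(t)|$. Its gradient satisfies $\mathbb E_t|\nabla\Psi(g)|\le1$. The Hessian of $\cosh|x|$ is at most $\cosh|x|$ times the identity. So if $|\varphi(t)|\le1$ for all $t$, then

$$\Psi(g+\eta\varphi)\le\Psi(g)+\eta\langle\nabla\Psi(g),\varphi\rangle+\eta^2/2. \tag{14}$$

Jensen's inequality for the probability density $|f|$, used twice, gives

$$\langle f,g\rangle-\Psi(g)\le\log2+\mathbb E_t|f|\log|f|\le\log(2R). \tag{15}$$

Fix a $1/2$-net of the unit sphere of $\mathbb C^s$ with at most $25^s$ points. The test functions are $\varphi(t)=\operatorname{Re}(b\,\omega^{\xi t})$, with $b$ in the net and $\xi\in\Omega$.

Start from $g_0=0$. Given $g_j$, put $f_j=\nabla\Psi(g_j)$, so that $\epsilon_j\le2$. Some test function has $\langle f-f_j,\varphi\rangle\ge\epsilon_j/2$. Let $\eta_j$ be $\epsilon_j/2$ rounded down to a multiple of $1/d$, and put $g_{j+1}=g_j+\eta_j\varphi$. Each step has at most $N$ possible outcomes, which defines $\mathcal A_j$.

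By (14), step $j$ increases $\langle f,g\rangle-\Psi(g)$ by at least $\eta_j^2/2$. This quantity starts at $0$, so (15) gives $\sum_j\eta_j^2\le2\log(2R)$. The claim follows from $\epsilon_j\le2\eta_j+2/d$ and $R\ge1$. ∎

*Proof of Proposition 4.2:* The case $d\le2$ is trivial. For $j\ge1$ with $Hj\le|\Omega|$, call a member of $\mathcal A_j$ *bad* if its $Hj$ largest Fourier coefficients on $\Omega$ are all nonzero and close to their subspaces. Ties are broken by index. The probability that a bad member exists is at most

$$\sum_{j\ge1}N^j\exp(-\ell Hj)\le1/7 .$$

Suppose that there is none. Take $f\in\mathcal X$ with $\mathbb E_t|f|=1$, and apply Lemma 4.3.

Every coefficient $\hat f_j(\xi)$ is within $\epsilon_j$ of $U_\xi$, so it is close if its norm exceeds $2^{20}\epsilon_j$. Since $f_j$ is not bad, its $Hj$-th largest coefficient has norm at most $2^{20}\epsilon_j$.

Let $a_1\ge a_2\ge\cdots$ be the norms $|\hat f(\xi)|$ for $\xi\in\Omega$. We have shown that $a_{Hj}\le(2^{20}+1)\epsilon_j$, and also $a_1=\epsilon_0$. The frequencies $0$ and $d/2$ contribute at most $1$ each to Parseval's identity. Grouping the $a_i$ in runs of length $H$, we get

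$$R\le2+2\sum_ia_i^2\le2+KH\sum_{j<d}\epsilon_j^2\le KH\log(2R).$$

Hence $R\le KH\log(2H)$. ∎

We need two more facts. First, let $U$ be a uniformly random complex subspace of $\mathbb C^s$ of dimension $a<s$. The squared distance from a unit vector to $U$ has law $\mathrm{Beta}(s-a,a)$, the law of the $(s-a)$-th smallest of $s-1$ uniform variables on $[0,1]$. Therefore

$$\Pr(y\text{ is close to }U)\le2^s\,2^{-40(s-a)}\le2^{-s}\quad\text{if }s-a\ge s/20. \tag{16}$$

Second, put $s=\lceil0.9p\rceil$. By Kashin's theorem [2], there is $Q\in\mathbb R^{p\times s}$ with orthonormal columns such that $\|Qu\|_1\ge c\sqrt p\,|u|$ for all $u$. If $f$ satisfies (13), then the vector $y=(Qf(t))_{t\in\mathbb Z_d}$ satisfies

$$\|y\|_1^2\ge\frac{c\,pd}{H\log(2H)}\,\|y\|_2^2. \tag{17}$$

*Proof of Theorem 4.1(a):* If $d<100$, let $\mathcal X$ contain all functions $\mathbb Z_d\to\mathbb R^s$. Then $\dim\mathcal X\ge n$, and (13) holds with $H=1$.

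Otherwise put $a=\lceil0.9s\rceil$ and

$$\alpha=\frac{\lceil n/(2a)\rceil}{|\Omega|}\le1.26\,\frac nm+\frac{2.05}d<\frac23 .$$

Independently for each $\xi$, let $U_\xi$ be a uniformly random $a$-dimensional subspace with probability $\alpha$, and $\{0\}$ otherwise. The probability of closeness is at most $\alpha$. When $s\ge10$, it is at most $\alpha2^{-s}$ by (16). So we can take

$$\ell\ge c\big(p+\log\min\{m/n,d\}\big),$$

which gives $H\le K/\gamma_1$.

The number of nonzero $U_\xi$ is binomial with integer mean, so it reaches its mean with probability at least $1/2$. In that case $\dim_{\mathbb R}\mathcal X\ge n$. Fix an outcome where this and (13) both hold.

The shift $f(t)\mapsto f(t+1)$ is orthogonal on $\mathcal X$. It splits $\mathcal X$ into invariant subspaces of dimension $1$ or $2$, and the constant functions supply at least one of dimension $1$. Hence there is an invariant subspace of dimension exactly $n$. Take it as the state space, let $F$ be the shift, and let $Cf=Qf(0)$. Then $CF^tf=Qf(t)$, and (17) is the claim. ∎

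*Proof of Theorem 4.1(b):* Put $d=\lceil n/r\rceil$ and $p=\lfloor m/(3d)\rfloor$. Then $p\ge\max\{2r,\,rm/(12n)\}$ and $m\le6pd$. Let the $U_\xi$ be uniformly random $r$-dimensional subspaces of $\mathbb C^s$. By (16), we can fix an outcome in which (13) holds with $H\le K/\gamma_2$.

For $\xi\in\Omega$, let $M_\xi$ be a $p\times r$ matrix whose columns are an orthonormal basis of $QU_\xi$, and put $M_{-\xi}=\overline{M_\xi}$. At frequency $0$, and at $d/2$ if $d$ is even, use the first $r$ columns of $Q$. The matrix sequence

$$G(t)=\frac1d\sum_{\xi\in\mathbb Z_d}M_\xi\,\omega^{\xi t}$$

is real. For $x:\mathbb Z_d\to\mathbb R^r$, the circular convolution $y=G*x$ has $\hat y(\xi)=M_\xi\hat x(\xi)$. So $y$ satisfies (17), and $\|y\|_2=\|x\|_2$.

We now pass to an ordinary convolution. Let $\Delta(t)=\max\{0,1-|t|/d\}$, and for $t\in\mathbb Z$ put

$$\tilde y(t)=\sum_{l=0}^{d-1}\Delta(t-l)\,G(t-l)\,x(l).$$

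This sequence is supported in $-d<t<2d$. Its $d$-periodization is $y$, so $\|\tilde y\|_1\ge\|y\|_1$. The transfer function of $\Delta G$ is

$$\sum_\xi M_\xi\cdot\frac1d\sum_t\Delta(t)\,\omega^{\xi t}\exp(-\mathrm i\theta t).$$

The scalar factors are nonnegative, being values of the Fejér kernel, and they sum to $1$. Hence $\|\tilde y\|_2\le\|x\|_2$.

Finally, place the $p$ channels one after another by defining

$$u_j\big(3d(i-1)+d+t\big)=\Delta(t)\,G_{ij}(t),\qquad1\le i\le p,\quad|t|<d,$$

and $u_j=0$ elsewhere. With $n_j=d$, the vector (4) lists the components of $\tilde y$, padded with zeros. Therefore

$$\|Ax\|_1^2\ge\mu(\gamma_2)\,m\|x\|_2^2\ge\mu(\gamma_2)\,m\|Ax\|_2^2 .$$

Deleting the last column of $rd-n$ blocks leaves exactly $n$ columns. ∎

## V. COMPARISON TO OTHER ROBUST ESTIMATORS

Without noise, time invariance is no obstacle to a combinatorial estimator. For an observable single-output system with distinct positive eigenvalues, any $n$ rows of (3) are independent. Exhaustive search then corrects $\lfloor(m-n)/2\rfloor$ errors. Theorem 3.1 shows that such robustness must be paid for in stability.

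*Corollary 5.1:* Let $A$ be an injective matrix as in Theorem 3.1(a) or (b), and let $\gamma$ be the corresponding parameter. Suppose that some estimator, of any kind, satisfies

$$\|A(\hat x-x_0)\|_2\le\Gamma\|z\|_2$$

for all $x_0$, all $z$, and all $e$ with $\|e\|_0\le\alpha m$. Then $\alpha\le K\gamma^{1/10}$ or $\Gamma\ge c\gamma^{-c}$.

*Proof:* Suppose $\alpha>K\gamma^{1/10}$. Take $v=Ax$ and $S$ from Theorem 3.1 with $q=2$. The data $y=v$ arise from $x_0=x$ with no noise or corruption, so $A\hat x=v$. They also arise from $x_0=0$, $e=v_S$ and $z=v_{S^c}$. Hence $\|v\|_2\le\Gamma\|v_{S^c}\|_2\le\Gamma K\gamma^c\|v\|_2$. ∎

So when $\gamma\to0$, no method, including iterative trimming and random sampling, combines a constant breakdown fraction with bounded noise gain. When $\gamma$ stays away from zero, the unweighted MSoD estimator has both properties on the systems of Theorem 4.1.

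## VI. APPLICATIONS

### A. Periodic sensing

A time-varying system can escape Theorem 3.1, and we can say how much variation is needed. Let $(F_t,C_t)$ have $p$ outputs and period $P$, and observe it over a whole number of periods. Stacking each period gives a time-invariant system with $pP$ outputs and the same matrix $A$. Conversely, every system with $pP$ outputs arises in this way: read its outputs $p$ at a time, and apply $F$ once per period.

Thus (5) holds with $pP$ in place of $p$. For $2n\le m=O(n)$, a constant breakdown fraction is attainable if and only if $pP$ is at least of order $\log n$. With a single sensor, a schedule of logarithmic period is necessary and sufficient.

### B. Toeplitz compressed sensing

*Corollary 6.1:* Let $0<\delta<1$, and let $B$ be any real Toeplitz or Hankel matrix with $m$ columns and at most $(1-\delta)m$ rows. There is a vector $e_0$ with

$$\|e_0\|_0\le Km\,(\delta\log m)^{-1/10}$$

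that is not the unique minimizer of $\|e\|_1$ subject to $Be=Be_0$.

*Proof:* The row space of $B$ has shift defect at most $2$. A subspace and its orthogonal complement have the same shift defect, because $(V\cap ZV)^\perp=V^\perp+ZV^\perp$. So Theorem 3.1(b) applies with $r=1$ to a basis of $\ker B$, whose dimension is at least $\delta m$. It gives a nonzero $v\in\ker B$ and a set $S$ of the stated size with $\|v_{S^c}\|_1\le\|v_S\|_1$. Take $e_0=v_S$ and compare it with $-v_{S^c}$. ∎

For fixed $\delta$ this sparsity is $o(m)$, and a Gaussian matrix handles it with $o(m)$ rows [3]. Hence the gap between Toeplitz and Gaussian measurements cannot be removed entirely by any choice of the Toeplitz entries.

## VII. CONCLUSION

We found the thresholds at which time-invariant measurements can tolerate a constant fraction of corruption with bounded noise gain. They are $p+\log(m/n)\asymp\log m$ for state estimation and $rm/n\asymp\log m$ for identification. The MSoD estimator attains both, and reweighting does not move the first.

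Below the thresholds, we have determined the breakdown fraction only up to the exponent of $\gamma$. The constants are large, so the results describe scaling and do not give useful numbers for small systems. It remains open to find the exact exponents, to make the constructions explicit, and to extend Theorem 3.1(b) to arbitrary weights.
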